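# Detecting Stochastic Orders with Thin Gradient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Dominance Criterion (VDC) and the Choquet-Toland (CT) distance compare probability measures through convex functions whose gradients lie in a compact set $K\subset\mathbb R^d$. Existing results take $K$ to be a neighbourhood of the origin. We ask how thin $K$ can be, and find four different thresholds when $d\ge2$. The CT distance separates measures if and only if $K$ affinely spans $\mathbb R^d$, and it is equivalent to the standard CT distance if and only if $K$ has positive volume. When the origin is interior to $\operatorname{conv}K$, the VDC characterizes the Choquet order if and only if $K$ has Assouad dimension $d$, and it is equivalent to the standard VDC if and only if $K$ has an interior point. In particular, some countable sets give exact criteria, and these can be estimated at the parametric rate in every dimension. We determine the cost in sensitivity: among criteria that control the $p$-th power of the standard VDC, the best estimation exponent is $\min\{1/2,(p+1)/d\}$.

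## 1 Introduction

A probability measure $\mu_+$ dominates $\mu_-$ in the *Choquet* or *convex order* when it gives every convex function at least as large an integral. Domingo-Enrich, Schiff and Mroueh (2022) turned this relation into a learning objective. They fix a compact set $K$, which we call the *gradient set*, and define the VDC as the largest violation of dominance by a convex function with gradients in $K$. Symmetrizing the VDC gives their CT distance. When $K$ contains a neighbourhood of the origin, they show that the VDC vanishes exactly on ordered pairs and that the CT distance is a metric. They then replace convex functions by neural networks, because their estimation rate for the ball is $n^{-2/d}$.

Shrinking $K$ is another way to reduce the class of test functions. On the line nothing is lost, since $K=\{-1,1\}$ and $K=[-1,1]$ give the same VDC. In higher dimension one might hope to use a sphere, the vertices of a cube, or a Cantor set. We determine exactly which sets work. With $B$ the closed unit ball and $d\ge2$, the answers are as follows.

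| Property | Holds if and only if | Example |
|---|---|---|
| $d_{\mathrm{CT},K}$ is a distance | $K$ affinely spans $\mathbb R^d$ | vertices of a simplex |
| $\mathrm{VDC}_K$ characterizes the order | $K$ has Assouad dimension $d$ | the countable sets of Section 5 |
| $d_{\mathrm{CT},K}\asymp d_{\mathrm{CT},B}$ | $K$ has positive volume | a fat Cantor set |
| $\mathrm{VDC}_K\asymp\mathrm{VDC}_B$ | $K$ has an interior point | a ball |

The two rows about the VDC also require $0\in\operatorname{int}\operatorname{conv}K$.

Earlier work gives sufficient conditions. Carlier (2008) related optimization over convex functions to differences of Wasserstein distances. Wiesel and Zhang (2022) characterized the convex order by Wasserstein inequalities against all reference measures of bounded support, and Kim et al. (2024) built a test from Wasserstein projections. In the other direction, extremal convex functions are dense when $d\ge2$ (Johansen, 1974; Bronshtein, 1978), and an indecomposable polytope can be approximated by Minkowski sums only in trivial ways (Shephard, 1963, 1964). Bakaev, Brunck and Yehudayoff (2025) made the latter fact quantitative for simplices. Our results on the VDC build on this rigidity, while those on the CT distance need different arguments. We know of no earlier necessary and sufficient condition on $K$ for any of the four properties.

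Section 2 fixes notation. Section 3 compares the criteria of two gradient sets, and Section 4 treats the CT distance. Section 5 establishes the trade-off between sensitivity and estimation. The proofs are in the appendices.

## 2 The Choquet order and gradient sets

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is bounded, open and convex. Translating and dilating $\Omega$ only rescales the quantities below, so we assume $3B\subset\Omega$ and put $R=\sup_{x\in\Omega}|x|$. Gradient sets are non-empty and compact. We write $|E|$ for Lebesgue measure and $\#E$ for cardinality.

**The criterion and the distance.** Let
$$\mathcal A_K=\{u:\Omega\to\mathbb R \text{ convex},\ \nabla u\in K\text{ almost everywhere}\}.$$
For a finite signed measure $\xi$ on $\Omega$ of total mass zero, write $\xi(u)=\int u\,d\xi$ and $\bar\xi=\int x\,d\xi$, and let $\|\xi\|$ be its total variation norm. Set
$$V_K(\xi)=\sup_{u\in\mathcal A_K}\xi(u),\qquad D_K(\xi)=V_K(\xi)+V_K(-\xi)=\sup_{u,u'\in\mathcal A_K}\xi(u-u').$$
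For $\mu_\pm\in\mathcal P(\Omega)$, the VDC and the CT distance are
$$\mathrm{VDC}_K(\mu_+\|\mu_-)=V_K(\mu_--\mu_+),\qquad d_{\mathrm{CT},K}(\mu_+,\mu_-)=D_K(\mu_--\mu_+).$$
Every $\xi$ with $\|\xi\|\le2$ is a difference of probability measures, so we move freely between the two notations. Both $V_K$ and $D_K$ increase with $K$, and for $t>0$,
$$V_{z+tK}(\xi)=\langle z,\bar\xi\rangle+tV_K(\xi),\qquad D_{z+tK}=tD_K. \tag{1}$$
In particular $V_K\le CV_B$ and $D_K\le CD_B$ always hold. We write $\mu_-\preceq\mu_+$ for the Choquet order. It is equivalent to $\mathrm{VDC}_B(\mu_+\|\mu_-)=0$ (Domingo-Enrich et al., 2022, Prop. 2).

**Lemma 1.** *Each $u\in\mathcal A_K$ has a subgradient in $K$ at every point. Hence $u(x)=\max_{y\in K}\{\langle x,y\rangle-u^*(y)\}$, where $u^*(y)=\sup_{x\in\Omega}\{\langle x,y\rangle-u(x)\}$. Conversely, every real-valued supremum of affine functions with slopes in $K$ belongs to $\mathcal A_K$. The set $\{u\in\mathcal A_K:u(0)=0\}$ is compact in the uniform norm.*

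**Copies of one gradient set in another.** Our results on the VDC are governed by the following quantity.

**Definition 1** (Relative inradius). For gradient sets $L,K$ and $\varepsilon\ge0$, let
$$r_\varepsilon(L,K)=\sup\big\{t>0:\text{ for some }z,\ \operatorname{dist}(z+ty,K)\le\varepsilon t\text{ for all }y\in L\big\},$$
with $\sup\emptyset=0$.

An approximate copy of $L$ in $K$ lets us round slopes.

**Lemma 2.** *If $t>0$ and $\operatorname{dist}(z+ty,K)\le\varepsilon t$ for all $y\in L$, then*
$$V_K(\xi)\ge\langle z,\bar\xi\rangle+t\big(V_L(\xi)-\varepsilon R\|\xi\|\big).$$

The set $K$ is *porous* if $r_\varepsilon(B,K)=0$ for some $\varepsilon>0$, that is, if it has holes of proportional size in every ball. Its *Assouad dimension* $\dim_AK$ is the infimum of the exponents $s$ for which there is a $C$ such that, for all $0<b<a$, the part of $K$ in any ball of radius $a$ can be covered by $C(a/b)^s$ balls of radius $b$. A subset of $\mathbb R^d$ is porous if and only if its Assouad dimension is less than $d$ (Luukkainen, 1998, Thm. 5.2).

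## 3 The Variational Dominance Criterion of a gradient set

The main tool of this section is a converse to Lemma 2. For any spanning configuration of slopes, there is a violation of dominance that $K$ can detect only if it nearly contains a copy of that configuration.

**Proposition 1.** *Let $Y\subset\mathbb R^d$ be finite and affinely spanning. There are a constant $C_Y$ and finitely supported signed measures $\xi_\varepsilon$ on $\Omega$, for $0<\varepsilon<1$, that vanish on affine functions and satisfy*
$$\|\xi_\varepsilon\|\le C_Y,\qquad V_Y(\xi_\varepsilon)\ge\varepsilon,\qquad V_K(\xi_\varepsilon)\le\varepsilon\, r_\varepsilon(Y,K)\quad\text{for every gradient set }K.$$

The proof, in Appendix B, is a quantitative version of the chain-of-triangles argument for the indecomposability of simplicial polytopes (Shephard, 1963). Together, Lemma 2 and Proposition 1 compare two criteria and give the optimal constant.

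**Theorem 1.** *Let $K,L$ be gradient sets with $L$ affinely spanning, and consider pairs $\mu_\pm\in\mathcal P(\Omega)$ with equal means.*

*(i) The implication $\mathrm{VDC}_K(\mu_+\|\mu_-)=0\Rightarrow\mathrm{VDC}_L(\mu_+\|\mu_-)=0$ holds for all such pairs if and only if $r_\varepsilon(L,K)>0$ for every $\varepsilon>0$.*

*(ii) Over such pairs with a positive denominator,*
$$\inf\frac{\mathrm{VDC}_K(\mu_+\|\mu_-)}{\mathrm{VDC}_L(\mu_+\|\mu_-)}=\max\{t\ge0:\ z+tL\subset K\text{ for some }z\}.$$

Thus the criterion on pairs with equal means determines a spanning gradient set up to translation. On the line, by contrast, it depends only on $\operatorname{conv}K$.

Call $K$ *exact* if, for all $\mu_\pm\in\mathcal P(\Omega)$, the inequality $\mathrm{VDC}_K(\mu_+\|\mu_-)\le0$ is equivalent to $\mu_-\preceq\mu_+$.

**Theorem 2.** *(i) $K$ is exact if and only if $0\in\operatorname{int}\operatorname{conv}K$ and $\dim_AK=d$.*

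*(ii) There is a $c>0$ with $\mathrm{VDC}_K\ge c\,\mathrm{VDC}_B$ if and only if $0\in\operatorname{int}\operatorname{conv}K$ and $K$ has an interior point.*

For example, the unit sphere is porous, so convex critics constrained to have $|\nabla u|=1$ miss some violations of the order.

### 3.1 Gradient sets and optimal transport

Toland duality (Carlier, 2008; Domingo-Enrich et al., 2022, Thm. 1) states that
$$2\,\mathrm{VDC}_K(\mu_+\|\mu_-)=\sup_{\nu\in\mathcal P(K)}\{W_2^2(\mu_+,\nu)-W_2^2(\mu_-,\nu)\}-\int|x|^2\,d(\mu_+-\mu_-).$$
Theorem 2 therefore identifies the sets to which the reference measures of Wiesel and Zhang (2022) can be confined.

**Corollary 1.** *The inequalities*
$$W_2^2(\mu_+,\nu)-W_2^2(\mu_-,\nu)\le\int|x|^2\,d(\mu_+-\mu_-),\qquad\nu\in\mathcal P(K),$$
*characterize $\mu_-\preceq\mu_+$ on $\mathcal P(\Omega)$ if and only if $0\in\operatorname{int}\operatorname{conv}K$ and $\dim_AK=d$.*

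## 4 The Choquet-Toland distance of a gradient set

The CT distance tests against differences of convex functions. The rigidity behind Proposition 1 does not apply to differences, and the thresholds change.

**Theorem 3.** *(i) $d_{\mathrm{CT},K}$ is a distance on $\mathcal P(\Omega)$ if and only if $K$ affinely spans $\mathbb R^d$.*

*(ii) There is a $c>0$ with $d_{\mathrm{CT},K}\ge c\,d_{\mathrm{CT},B}$ if and only if $|K|>0$.*

So for a nowhere dense $K$ of positive volume, either of the two criteria that make up the CT distance can lose an arbitrarily large factor, while their sum loses only a constant.

The proof is in Appendix C. For sufficiency in (ii), we restrict the slopes of a convex function $v$ to a random translate of $K$ near a density point. The average of the resulting functions equals $\frac34v$ plus a small *convex* remainder. The use of density points is modelled on Steinhaus's argument for finite patterns in sets of positive measure.

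For necessity, we use that the Hessians of functions in $\mathcal A_K$ are degenerate when $|K|=0$. Among $m$ directions in general position, at most $d-1$ can then carry oscillations at a given place. This step is in the spirit of Tartar's (1990) localization principle. A general convex function can oscillate in all $m$ directions with amplitude of order $m^{-1/2}$. We construct one as a stopped multiscale sum, a device that goes back to Ajtai, Komlós and Tusnády (1984).

## 5 Statistical rates for exact criteria

Exact gradient sets can be very thin, which makes their criteria easier to estimate. To measure what is lost, we quantify how strongly they respond to a violation.

**Definition 2.** For $p\ge1$, a gradient set $K$ is *$p$-sensitive* if there is a $c>0$ such that
$$\mathrm{VDC}_K(\mu_+\|\mu_-)\ge c\,\mathrm{VDC}_B(\mu_+\|\mu_-)^p\quad\text{for all }\mu_\pm\in\mathcal P(\Omega).$$

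Every $p$-sensitive set is exact. Let $Q=[-1,1]^d$ and
$$K_p=\overline{\bigcup_{j\ge0}2^{-(p-1)j}\big(2^{-j}\mathbb Z^d\cap Q\big)}.$$
Then $K_1=Q$. For $p>1$, the set $K_p$ is countable and accumulates only at the origin.

**Theorem 4.** *The set $K_p$ is $p$-sensitive. For $n\ge2$ and all $\mu,\nu\in\mathcal P(\Omega)$, with empirical measures $\mu_n,\nu_n$,*
$$\mathbb E\big|\mathrm{VDC}_{K_p}(\mu_n\|\nu_n)-\mathrm{VDC}_{K_p}(\mu\|\nu)\big|\le C\begin{cases}n^{-(p+1)/d},&p<d/2-1,\\ n^{-1/2}\log n,&p=d/2-1,\\ n^{-1/2},&p>d/2-1,\end{cases}$$
*where $C$ depends only on $p$ and $\Omega$.*

No other gradient set and no other estimator improves this exponent. Define
$$\mathcal R_n(K)=\inf_{\hat V}\ \sup_{\mu,\nu\in\mathcal P(\Omega)}\mathbb E\big|\hat V-\mathrm{VDC}_K(\mu\|\nu)\big|,$$
where $\hat V$ ranges over estimators based on $n$ independent samples from each measure.

**Theorem 5.** *Let $K$ be any $p$-sensitive gradient set. For every $s>(p+1)/d$ there is a $c>0$ such that, for all large $n$,*
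$$\mathcal R_n(K)\ge c\max\{n^{-s},n^{-1/2}\}.$$

The optimal exponent is therefore $\min\{1/2,(p+1)/d\}$. For $d\ge5$, it moves linearly from the value $2/d$ of the ball at $p=1$ to the parametric value at $p=d/2-1$. The gain concerns the estimation of $\mathrm{VDC}_{K_p}$ itself. We do not claim a better worst-case test against alternatives separated in $\mathrm{VDC}_B$.

Both theorems are proved in Appendix D. The upper bound transfers covering numbers through the Legendre transform, as in Hundrieser, Staudt and Munk (2024). The lower bound first applies Proposition 1 to many configurations at once, which forces a dense cluster in $K$. It then uses priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999); see Niles-Weed and Rigollet (2022) for related lower bounds for transport distances.

## 6 Conclusion

For $d\ge2$, the single hypothesis $0\in\operatorname{int}K$ can be replaced by four sharp conditions, one for each property of the VDC and the CT distance in our table. Characterizing the Choquet order does not by itself force a curse of dimensionality. The estimation exponent is set by how strongly the criterion is required to respond to small violations.

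## A Proofs of Section 2

***Proof of Lemma 1.*** Any $x\in\Omega$ is a limit of points where $\nabla u$ exists and lies in $K$. A limit point of these gradients is a subgradient at $x$, and it attains the stated maximum.

For a supremum of affine functions with slopes in $K$, take a maximizing sequence at $x$. A limit point of its slopes is a subgradient in $K$, and it equals the gradient wherever the gradient exists.

Finally, functions in $\mathcal A_K$ are uniformly Lipschitz, and having a subgradient in $K$ at every point is preserved by uniform limits. Compactness follows from the Arzelà–Ascoli theorem. ∎

***Proof of Lemma 2.*** For $y\in L$, choose $k(y)\in K$ within $\varepsilon t$ of $z+ty$. Given $u\in\mathcal A_L$, set
$$\tilde u(x)=\sup_{y\in L}\{\langle x,k(y)\rangle-tu^*(y)\}.$$
By Lemma 1, $\tilde u\in\mathcal A_K$ and $|\tilde u(x)-\langle z,x\rangle-tu(x)|\le\varepsilon tR$ on $\Omega$. Integrate against $\xi$ and take the supremum over $u$. ∎

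## B Proofs of Section 3

**Lemma 3** (Rigidity). *Let $Y$ be finite and affinely spanning. There are $u_0\in\mathcal A_Y$, points $x_y\in\Omega$ for $y\in Y$, a constant $C$, and finitely supported signed measures $J,T$ on $\Omega$ vanishing on affine functions, with the following properties.*

*(a) $J(u_0)=0$ and $T(u_0)=1$.*

*(b) For every convex $u$ on $\Omega$ we have $J(u)\ge0$. For every choice of $p_y\in\partial u(x_y)$, there is a $z\in\mathbb R^d$ with*
$$|p_y-z-T(u)\,y|\le C\,J(u)\quad\text{for all }y\in Y.$$

*Proof.* **Construction.** Let $h(y)$ be a small generic perturbation of $|y|^2/2$ on $Y$. The lower convex hull of the points $(y,h(y))$ projects to a triangulation of $\operatorname{conv}Y$ with vertex set $Y$. Put
$$u_0(x)=\max_{y\in Y}\{\langle x,y\rangle-h(y)\},$$
and let $F_y$ be the closed convex cell on which $y$ attains the maximum.

For an edge $e=\{y,y'\}$ of the triangulation, the points where exactly $y$ and $y'$ attain the maximum form a non-empty relatively open subset of a hyperplane orthogonal to $y-y'$. Choose a set $P_e$ of $d$ affinely independent points in it.

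Fix one edge $e_0=\{y_1,y_2\}$ and a point $b\in P_{e_0}$. For small $s>0$,
$$a_1=b+s(y_1-y_2)\in F_{y_1},\qquad a_2=b-s(y_1-y_2)\in F_{y_2}.$$
Let $S_y\subset F_y$ be the union of the sets $P_e$ with $e\ni y$, with $a_i$ added to $S_{y_i}$ for $i=1,2$. Let $x_y$ be the barycenter of $S_y$. After multiplying $h$, $s$ and all the chosen points by a small positive number, these points lie in $\Omega$. Define
$$J(u)=\sum_{y\in Y}\sum_{x\in S_y}\big(u(x)-u(x_y)\big),\qquad T(u)=\frac{u(a_1)+u(a_2)-2u(b)}{s|y_1-y_2|^2}.$$
Both vanish on affine functions. Property (a) holds because $u_0$ is affine with slope $y$ on $F_y$.

**Edges.** Let $u$ be convex and put $\ell_y(x)=u(x_y)+\langle p_y,x-x_y\rangle$. Since $x_y$ is the barycenter of $S_y$,
$$J(u)=\sum_y\sum_{x\in S_y}(u-\ell_y)(x).$$
Every term is non-negative. Writing $J=J(u)$, we obtain
$$0\le u-\ell_y\le J\quad\text{on }S_y. \tag{2}$$
For an edge $e=\{y,y'\}$, this gives $|\ell_y-\ell_{y'}|\le J$ on $P_e$. Differences of points of $P_e$ span $(y-y')^\perp$. Hence there is a real number $t_e$ with
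$$p_y-p_{y'}=t_e(y-y')+O(J), \tag{3}$$
where implied constants depend only on the construction.

**Triangles.** Consider a triangle with edges $e=\{y,y'\}$, $f=\{y',y''\}$ and $g=\{y'',y\}$. Summing (3) around it gives
$$(t_e-t_g)(y-y')+(t_f-t_g)(y'-y'')=O(J).$$
The vectors $y-y'$ and $y'-y''$ are linearly independent, so $t_e,t_f,t_g$ differ by $O(J)$.

Any two edges are joined by a chain of edges in which consecutive ones share a triangle. This holds within a $d$-simplex. Moreover, the $d$-simplices are connected through common facets, and each facet contains an edge because $d\ge2$. Therefore $t_e=t_{e_0}+O(J)$ for every edge $e$.

Finally, (2) gives
$$u(a_1)+u(a_2)-2u(b)=s\langle p_{y_1}-p_{y_2},y_1-y_2\rangle+O(J),$$
so $T(u)=t_{e_0}+O(J)$. Summing (3) along paths from $y_1$ proves (b) with $z=p_{y_1}-T(u)y_1$. ∎

***Proof of Proposition 1.*** Take $\xi_\varepsilon=\varepsilon T-CJ$, with $C,J,T$ from Lemma 3. Its norm is bounded independently of $\varepsilon$, and $\xi_\varepsilon(u_0)=\varepsilon$.

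Suppose $u\in\mathcal A_K$ and $\xi_\varepsilon(u)>0$. Then $t=T(u)$ is positive and $CJ(u)<\varepsilon t$. By Lemma 1 we may choose every $p_y$ in $K$, and Lemma 3 then gives $\operatorname{dist}(z+ty,K)\le\varepsilon t$ for all $y\in Y$. Hence $\xi_\varepsilon(u)\le\varepsilon t\le\varepsilon r_\varepsilon(Y,K)$. ∎

***Proof of Theorem 1.*** When $\bar\xi=0$, linear test functions show that $V_K(\xi)$ and $V_L(\xi)$ are non-negative.

Suppose $r_\varepsilon(L,K)>0$ for all $\varepsilon>0$. If $V_K(\xi)=0$, Lemma 2 gives $V_L(\xi)\le\varepsilon R\|\xi\|$ for every $\varepsilon>0$. This proves sufficiency in (i). Lemma 2 with $\varepsilon=0$ gives "$\ge$" in (ii).

For the converses, let $Y\subset L$ be a finite, affinely spanning $\varepsilon$-net of $L$. Then $r_\varepsilon(Y,K)\le r_{2\varepsilon}(L,K)$, so Proposition 1 yields
$$V_L(\xi_\varepsilon)\ge\varepsilon,\qquad V_K(\xi_\varepsilon)\le\varepsilon\,r_{2\varepsilon}(L,K).$$
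This proves necessity in (i), and bounds the infimum in (ii) by $r_{2\varepsilon}(L,K)$.

It remains to let $\varepsilon\downarrow0$. The pairs $(z,t)$ admissible in Definition 1 satisfy $t(\operatorname{diam}L-2\varepsilon)\le\operatorname{diam}K$, so they stay bounded. Each of their limit points satisfies $z+tL\subset K$. Hence $r_\varepsilon(L,K)\downarrow r_0(L,K)$, which is the maximum in (ii). ∎

***Proof of Theorem 2.*** Suppose $0\notin\operatorname{int}\operatorname{conv}K$. There is a unit vector $e$ with $\langle e,y\rangle\le0$ on $K$, so every $u\in\mathcal A_K$ is non-increasing in direction $e$. Thus $\mathrm{VDC}_K(\delta_0\|\delta_e)\le0<\mathrm{VDC}_B(\delta_0\|\delta_e)$, and both properties fail.

Now suppose $aB\subset\operatorname{conv}K$ with $a>0$. Linear test functions give
$$V_K(\xi)\ge a|\bar\xi|. \tag{4}$$
So $V_K(\xi)\le0$ forces $\bar\xi=0$. By Theorem 1(i) with $L=B$, the set $K$ is exact precisely when it is not porous, that is, when $\dim_AK=d$.

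If $V_K\ge cV_B$, Theorem 1(ii) shows that $K$ contains a ball of radius $c$. Conversely, if $z+tB\subset K$ with $t>0$, then (1) and (4) give
$$tV_B(\xi)\le V_K(\xi)+|z||\bar\xi|\le(1+|z|/a)V_K(\xi).\qquad∎$$

## C Proofs of Section 4

***Proof of Theorem 3(i).*** Since $D_K$ is a seminorm, only separation is in question.

If $\langle e,\cdot\rangle$ is constant on $K$ for a unit vector $e$, then $u-u'$ is constant in direction $e$ for all $u,u'\in\mathcal A_K$. Hence $d_{\mathrm{CT},K}(\delta_0,\delta_e)=0$.

Conversely, let $y_0,\dots,y_d\in K$ be affinely independent and suppose $D_K(\xi)=0$. The functions $X_i(x)=\langle y_i-y_0,x\rangle$, $1\le i\le d$, are linear coordinates on $\mathbb R^d$. For $b\in\mathbb R^d$ and $s\in\mathbb R$, the function
$$\max\{0,X_1-b_1-s,\dots,X_d-b_d-s\}$$
is a difference of two elements of $\mathcal A_K$, so its $\xi$-integral is zero. Taking the right derivative at $s=0$ gives $\xi\{\max_i(X_i-b_i)>0\}=0$. Since $\xi$ has total mass zero, it vanishes on all lower orthants in these coordinates. Therefore $\xi=0$. ∎

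### C.1 Gradient sets of positive volume

***Proof of sufficiency in Theorem 3(ii).*** By the Lebesgue density theorem and (1), we may assume $|2B\setminus K|\le|B|/8$. Let $z$ be uniform on $B$. Then
$$\mathbb P(y\in K-z)\ge7/8\quad\text{for every }y\in B, \tag{5}$$
and $B\cap(K-z)$ is never empty. Given $v\in\mathcal A_B$, define
$$u_z(x)=\max_{y\in B\cap(K-z)}\{\langle x,y\rangle-v^*(y)\},\qquad w=\mathbb E\,u_z-\tfrac34v.$$
The map $z\mapsto u_z(x)$ is bounded and upper semicontinuous, so the expectation exists. We have $u_z\le v$, with equality at $x$ whenever $K-z$ contains a subgradient of $v$ at $x$.

*The function $w$ is convex.* Fix $a,b\in\Omega$ and write $\Gamma(f)=f(a)+f(b)-2f(\frac{a+b}2)$. By (5), with probability at least $3/4$ the function $u_z$ agrees with $v$ at both $a$ and $b$. On that event $\Gamma(u_z)\ge\Gamma(v)\ge0$, and on its complement $\Gamma(u_z)\ge0$. Hence $\Gamma(w)\ge0$. As $w$ is continuous, it is convex.

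*The function $w$ is $\frac14$-Lipschitz.* For almost every $x$, the function $v$ is differentiable at $x$ and $\nabla\mathbb Eu_z(x)=\mathbb E\nabla u_z(x)$. The event $\nabla v(x)\in K-z$ has some probability $q\ge7/8$. On this event $u_z$ touches $v$ from below at $x$, so their gradients agree. Consequently
$$|\nabla w(x)|\le(q-\tfrac34)+(1-q)=\tfrac14.$$

Thus $4w\in\mathcal A_B$. Also $u_z+\langle z,\cdot\rangle\in\mathcal A_K$ and $\mathbb Ez=0$, so $\xi(\mathbb Eu_z)\le V_K(\xi)$. Taking the supremum over $v$ in $\frac34\xi(v)=\xi(\mathbb Eu_z)-\xi(w)$ gives
$$\tfrac34V_B(\xi)\le V_K(\xi)+\tfrac14V_B(-\xi).$$
Adding the same inequality for $-\xi$ yields $\frac12D_B(\xi)\le D_K(\xi)$. ∎

### C.2 Gradient sets of volume zero

Fix a probability density $\rho\in C_c^\infty(\Omega)$. Let $\mathcal S$ be the compact convex set of positive semidefinite matrices of trace one, and write $A:H=\operatorname{tr}(AH)$. The Hessian $D^2u$ of a convex function is understood as a positive semidefinite matrix-valued measure.

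**Lemma 4.** *If $|K|=0$, $u\in\mathcal A_K$ and $\tau>0$, there is a smooth field $A:\Omega\to\mathcal S$ with $\int\rho\,A:D^2u<\tau$.*

*Proof.* Write $D^2u=H\,\Delta u$ with $H$ Borel and $\mathcal S$-valued. We claim that $\det H=0$ almost everywhere with respect to $\Delta u$.

The map $\nabla u$ is locally of bounded variation. It is therefore approximately differentiable almost everywhere, and its differential is the density of the absolutely continuous part of $D^2u$. Since $\nabla u$ takes its values in the null set $K$, the area formula shows that this density has determinant zero almost everywhere.

For the singular part we use the rank-one theorem (Alberti, 1993): the singular part of the derivative of a BV map has a density of rank one with respect to its total variation. Since $d\ge2$, the claim follows.

Let $A_0$ be the orthogonal projection onto $\ker H$, divided by its trace, on the set where $\det H=0$. Then $\int\rho\,A_0:D^2u=0$. By Lusin's theorem, projection onto $\mathcal S$ and mollification, $A_0$ can be approximated in $L^1(\rho\,\Delta u)$ by smooth $\mathcal S$-valued fields. ∎

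For a unit vector $\theta$ and $N\ge1$, define
$$\xi_{\theta,N}(u)=\int\rho(x)\cos(N\langle\theta,x\rangle)\ \theta\theta^\top:D^2u.$$
After two integrations by parts, this is integration against a smooth, compactly supported density of total mass zero.

**Lemma 5.** *Let $|K|=0$. There is a constant $C_0$, depending only on $K$ and $\rho$, with the following property. If $\theta_1,\dots,\theta_m$ are unit vectors, any $d$ of which are linearly independent, then*
$$\limsup_{\min_jN_j\to\infty}\ \sup_{u\in\mathcal A_K}\ \sum_{j=1}^m|\xi_{\theta_j,N_j}(u)|\le C_0.$$

*Proof.* We may normalize $u(0)=0$.

**Changing the matrix.** Let $M$ be a smooth symmetric matrix field with $\langle\theta,M\theta\rangle=1$. We claim that, uniformly over $u\in\mathcal A_K$,
$$\xi_{\theta,N}(u)=\int\rho\cos(N\langle\theta,x\rangle)\,M:D^2u+O_M(1/N). \tag{6}$$
The field $G=\rho(\theta\theta^\top-M)$ satisfies $\langle\theta,G\theta\rangle=0$, so
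$$\operatorname{div}\operatorname{div}\big(G\cos(N\langle\theta,x\rangle)\big)=Ng_1\sin(N\langle\theta,x\rangle)+g_0\cos(N\langle\theta,x\rangle),$$
with $g_0,g_1\in C_c^\infty(\Omega)$ independent of $N$. The measures $\partial_\theta^2(ug_i)$ have uniformly bounded total variation. Integrating by parts twice in direction $\theta$ gains a factor $N^{-2}$ and proves (6).

**Choosing the matrices.** By linear independence, there is a $\kappa>0$ such that for every $A\in\mathcal S$, at most $d-1$ indices satisfy $\langle\theta_j,A\theta_j\rangle<2\kappa$.

Take sequences $u_k$ and $N_j^{(k)}$ realizing the upper limit. By Lemma 1 we may assume $u_k\to u\in\mathcal A_K$ uniformly. Let $A$ be given by Lemma 4 for $u$ and $\tau$, and put $w_j=\langle\theta_j,A\theta_j\rangle$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero below $\kappa$ and one above $2\kappa$, and set
$$M_j=\frac{\chi(w_j)}{w_j}A+(1-\chi(w_j))\,\theta_j\theta_j^\top.$$
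These fields are smooth and positive semidefinite, and they satisfy
$$\langle\theta_j,M_j\theta_j\rangle=1,\qquad\sum_jM_j\le\frac m\kappa A+(d-1)I.$$
By (6) and the positivity of $D^2u_k$,
$$\sum_j\big|\xi_{\theta_j,N_j^{(k)}}(u_k)\big|\le\frac m\kappa\int\rho\,A:D^2u_k+(d-1)\int\rho\,\Delta u_k+o(1).$$
The first integral converges to $\int\rho\,A:D^2u<\tau$. The second is at most $\|\nabla\rho\|_{L^1}\max_{y\in K}|y|$. Since $\tau$ is arbitrary, the lemma holds with $C_0=(d-1)\|\nabla\rho\|_{L^1}\max_{y\in K}|y|$. ∎

**Lemma 6.** *For any unit vectors $\theta_1,\dots,\theta_m$ and any $N_0$, there are $N_1,\dots,N_m\ge N_0$ and a smooth $v$ with $|\nabla v|\le1$ and $|D^2v|\le5$ on $\Omega$, such that*
$$\sum_j\xi_{\theta_j,N_j}(v)\ge\sqrt m/3-1.$$
*Matrices carry the Frobenius norm.*

*Proof.* Let $\psi$ be a smooth $[0,1]$-valued function on matrices, equal to one for $|H|\le2$ and to zero for $|H|\ge3$. Put $v_0=0$ and
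$$v_j=v_{j-1}-\frac{\psi(D^2v_{j-1})}{\sqrt m\,N_j^2}\cos(N_j\langle\theta_j,x\rangle).$$
With the earlier frequencies fixed, we have $\nabla v_j=\nabla v_{j-1}+O(1/N_j)$ and
$$D^2v_j=D^2v_{j-1}+\frac{\psi(D^2v_{j-1})}{\sqrt m}\cos(N_j\langle\theta_j,x\rangle)\,\theta_j\theta_j^\top+O(1/N_j), \tag{7}$$
uniformly on $\Omega$. We choose the $N_j\ge N_0$ successively, so large that:

1. $|\nabla v_j|\le j/m$ and $|D^2v_j|\le5$ on $\Omega$;
2. $\int\rho\,|D^2v_j|^2\le j/m$;
3. $\xi_{\theta_j,N_j}(v_j)\ge1/(3\sqrt m)$;
4. $|\xi_{\theta_i,N_i}(v_j-v_{j-1})|\le m^{-2}$ for $i<j$.

For the Hessian bound in 1, note that $v_j=v_{j-1}$ near any point where $|D^2v_{j-1}|>3$. At the other points, (7) gives $|D^2v_j|\le4+o(1)$.

The remaining conditions follow from (7) and the Riemann–Lebesgue lemma as $N_j\to\infty$. The increment of the integral in 2 has a limit at most $1/(2m)$. Condition 2 at the previous step and Markov's inequality give $\int\rho\,\psi(D^2v_{j-1})\ge3/4$, so the left side of 3 has a limit at least $3/(8\sqrt m)$. The left side of 4 tends to zero.

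Conditions 1, 3 and 4 prove the lemma for $v=v_m$. ∎

***Proof of necessity in Theorem 3(ii).*** Let $|K|=0$ and take $m$ directions as in Lemma 5. Apply Lemma 6 with $N_0$ large, and let $\xi=\sum_j\xi_{\theta_j,N_j}$. Lemma 5 gives $D_K(\xi)\le2(C_0+1)$.

Both $v+3|x|^2$ and $3|x|^2$ are convex and $(1+6R)$-Lipschitz on $\Omega$. Hence
$$D_B(\xi)\ge\frac{\sqrt m/3-1}{1+6R}.$$
Since $C_0$ does not depend on $m$, the ratio $D_K(\xi)/D_B(\xi)$ can be made arbitrarily small. ∎

## D Proofs of Section 5

### D.1 The upper bound

***Proof of Theorem 4.*** Write $t_j=2^{-(p-1)j}$ and $G_j=2^{-j}\mathbb Z^d\cap Q$.

**Sensitivity.** Let $\xi=\mu_--\mu_+$. Lemma 2 with $z=0$ and $t=t_j$ gives
$$V_{K_p}(\xi)\ge t_j\big(V_B(\xi)-C2^{-j}\big).$$
If $V_B(\xi)>0$, take the least $j\ge0$ with $C2^{-j}\le V_B(\xi)/2$. Since $V_B(\xi)\le2R$, we have $2^{-j}\ge cV_B(\xi)$, and hence $V_{K_p}(\xi)\ge c'V_B(\xi)^p$. If $V_B(\xi)=0$, the inequality holds because $0\in K_p$.

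**Metric entropy.** Let $\mathcal A^0=\{u\in\mathcal A_{K_p}:u(0)=0\}$ and $\delta_j=4^{-j}t_j=2^{-(p+1)j}$. By Lemma 1, knowing $u^*$ within $\delta$ on $K_p$ determines $u$ within $\delta$ on $\Omega$. For $u\in\mathcal A^0$, the functions $u^*$ are convex, $R$-Lipschitz and uniformly bounded on $Q$.

Uniformly bounded, uniformly Lipschitz convex functions on $Q$ have metric entropy $O(\delta^{-d/2})$ in the uniform norm (Bronshtein, 1976, Thm. 6). Apply this to $y\mapsto(u^*(t_iy)-u^*(0))/t_i$ at accuracy $4^{-i}/2$, and discretize $u^*(0)$. It follows that the restrictions of the functions $u^*$ to $t_iQ$ have a $\delta_i$-cover of log-cardinality at most $C2^{id}$.

Fix $j$. The cube $t_jQ$ contains all grids $t_iG_i$ with $i\ge j$, and covering on it at accuracy $\delta_j$ costs $C2^{jd}$. For $i<j$, start from the $\delta_i$-cover on $t_iQ$ and refine the value at each of the $O(2^{id})$ points of $t_iG_i$ to accuracy $\delta_j$. This costs $C2^{id}(1+j-i)$. Summing over $i$,
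$$\log N(\delta_j;\mathcal A^0,\|\cdot\|_\infty)\le C2^{jd}=C\delta_j^{-d/(p+1)}.$$

**Estimation.** Symmetrization and Dudley's bound (Wainwright, 2019, Thm. 5.22) now give, for every $\mu$,
$$\mathbb E\sup_{u\in\mathcal A^0}|(\mu_n-\mu)(u)|\le C\inf_{0<\delta<1/2}\Big\{\delta+n^{-1/2}\int_\delta^1s^{-\frac d{2(p+1)}}\,ds\Big\}.$$
The right side has the order stated in the theorem. The error of the empirical VDC is at most the sum of the corresponding suprema for $\mu$ and $\nu$. ∎

### D.2 The lower bound

**Lemma 7** (Dense clusters). *Let $K$ be $p$-sensitive and $0<\gamma<1/2$. There is a $c>0$ such that, for all small $\varepsilon$, the set $K$ contains a set $z+tZ$ where $t\ge c\,\varepsilon^{p-1}$, the set $Z\subset2B$ is $\varepsilon$-separated, and $\#Z\ge c\,\varepsilon^{\gamma-d}$.*

*Proof.* Fix an integer $N>p(d+1)/\gamma$. Almost every $Y\in B^N$ is affinely spanning. For such a $Y$, apply $p$-sensitivity to the measure $\xi_\varepsilon/C_Y$ of Proposition 1. Since $V_B\ge V_Y$, there is a $c_Y>0$ with
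$$r_\varepsilon(Y,K)>c_Y\varepsilon^{p-1}\quad\text{for all }0<\varepsilon<1.$$
By countable subadditivity, there are $a>0$ and a set $E\subset B^N$ of positive outer measure on which $c_Y\ge a$ and $\operatorname{diam}Y\ge1$.

Let $\varepsilon<1/4$. Each $Y\in E$ has a pair $(z,t)$ with $t\ge a\varepsilon^{p-1}$ and $\operatorname{dist}(z+ty,K)\le\varepsilon t$ for $y\in Y$. These pairs are uniformly bounded, because $t(1-2\varepsilon)\le\operatorname{diam}K$. Round their coordinates upward to multiples of $a\varepsilon^p$. This leaves at most $C\varepsilon^{-p(d+1)}$ different pairs, and the distance bound becomes $C\varepsilon t$.

Thus $E$ is covered by that many sets $G_{z,t}^N$, where
$$G_{z,t}=\{y\in B:\operatorname{dist}(z+ty,K)\le C\varepsilon t\}.$$
For one of the pairs we have $|G_{z,t}|^N\ge c\,\varepsilon^{p(d+1)}$, and so $|G_{z,t}|\ge c\,\varepsilon^\gamma$.

Let $Z$ be a maximal $\varepsilon$-separated subset of $t^{-1}(K-z)\cap2B$. For small $\varepsilon$, balls of radius $(C+1)\varepsilon$ around the points of $Z$ cover $G_{z,t}$. Comparing volumes gives $\#Z\ge c\,\varepsilon^{\gamma-d}$. ∎

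***Proof of Theorem 5.*** Fix $0<\gamma<1/2$ and take $z,t,Z$ from Lemma 7. Constants may depend on $K$, $p$ and $\gamma$, but not on $\varepsilon$ or $n$.

**Isolated pairs of slopes.** Cover $2B$ by a grid of cubes of side $C\varepsilon^{1-\gamma/d}$, with $C$ so large that there are at most $\#Z/2$ cubes. Each cube contains $O(\varepsilon^{-\gamma})$ points of $Z$. Hence at least $c\,\varepsilon^{2\gamma-d}$ cubes contain two or more points.

Keep a fixed fraction of these cubes, so that their mutual distances exceed their diameter. In each, choose distinct points $y_i,y_i'\in Z$. This gives $M\ge c\,\varepsilon^{2\gamma-d}$ pairs. Let $m_i$ be their midpoints and put
$$\sigma_i=\tfrac14\delta_{y_i}-\tfrac12\delta_{m_i}+\tfrac14\delta_{y_i'}.$$

For $S\subset\{1,\dots,M\}$, let $Z_S=\{y_1,\dots,y_M\}\cup\{y_i':i\in S\}$ and
$$u_S(x)=\max_{y\in Z_S}\{\langle x,y\rangle-|y|^2/2\}.$$
Then $\langle z,\cdot\rangle+tu_S\in\mathcal A_K$. The maximum is attained at the point of $Z_S$ nearest to $x$. On the segment $[y_i,y_i']$, that point belongs to the $i$-th pair. Therefore
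$$\sigma_i(u_S)=\tfrac18|y_i-y_i'|^2\,\mathbf 1_{i\in S}. \tag{8}$$

For $a\in[-1,1]^M$, define the probability measures
$$\nu=\frac1M\sum_i\big(\tfrac14\delta_{y_i}+\tfrac12\delta_{m_i}+\tfrac14\delta_{y_i'}\big),\qquad\mu_a=\nu+\frac1M\sum_ia_i\sigma_i.$$
If all $a_i\ge0$, then $\nu\preceq\mu_a$ and $\mathrm{VDC}_K(\mu_a\|\nu)=0$. In general, (8) with $S=\{i:a_i<0\}$ gives
$$\mathrm{VDC}_K(\mu_a\|\nu)\ge\frac{t\varepsilon^2}{8M}\sum_i\max\{-a_i,0\}. \tag{9}$$

**Two priors.** Fix an integer $q>1/\gamma$. Let $\pi_1$ and $\pi_0$ be the positive and negative parts of
$$2^{-q}\sum_{j=0}^{q+1}(-1)^j\binom{q+1}j\delta_{(j-1)/q}.$$
They are probability measures on $[-1,1]$ with equal moments up to order $q$. The measure $\pi_0$ is supported in $[0,1]$, whereas $\pi_1$ gives mass $2^{-q}$ to $-1/q$.

Choose $\varepsilon$ to be a small constant times $n^{-(1+\gamma)/(d-2\gamma)}$, so that $M\ge n^{1+\gamma}$. Draw the $a_i$ independently, all from $\pi_0$ or all from $\pi_1$. Under $\pi_0$ the VDC is zero. Under $\pi_1$, by (9) and the law of large numbers, it is at least $c\,\varepsilon^{p+1}$ with probability tending to one.

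The sample from $\nu$ carries no information about $a$. Each sample from $\mu_a$ falls in a triple $\{y_i,m_i,y_i'\}$ with a uniform index $i$, whatever $a$ is. The probability that some index occurs more than $q$ times is at most
$$n^{q+1}M^{-q}\le n^{1-\gamma q}\to0.$$
For every other outcome, the likelihood has degree at most $q$ in each $a_i$, so its averages under the two priors coincide. The total variation distance between the two laws of the data therefore tends to zero.

Thresholding any estimator at $c\,\varepsilon^{p+1}/2$ gives a test between the priors, and the error probabilities of this test must sum to at least $1-o(1)$. Hence
$$\mathcal R_n(K)\ge c'\varepsilon^{p+1}\ge c''\,n^{-(p+1)(1+\gamma)/(d-2\gamma)}.$$
For $\gamma$ small enough, this is at least $c''n^{-s}$.

**The parametric bound.** An exact set contains at least two points. Write them as $z+ty_1$ and $z+ty_1'$ with $y_1,y_1'\in B$ and $t>0$, and use the construction above with $M=1$. The choices $a=0$ and $a=-1/(2\sqrt n)$ give VDC values that differ by at least $cn^{-1/2}$. Since $\chi^2(\mu_a,\nu)=a^2$, the Kullback–Leibler divergence between the two sample laws is at most $1/4$. Pinsker's inequality and the same thresholding argument give $\mathcal R_n(K)\ge cn^{-1/2}$. ∎
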